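\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\wDI}{\succcurlyeq_{DI}}
\newcommand{\sDI}{\succ_{DI}}
\newcommand{\eDI}{\sim_{DI}}

\title{Mixtures and comparative decreasing impatience:\\ a short proof and the exact condition for strictness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract.} Consider finitely many continuous discount functions, ordered by Prelec's criterion of decreasing impatience (DI). Anchugina, Ryan and Slinko \cite{ARS} state that if these functions are distinct, then any mixture with positive weights is strictly more DI than the least DI component. We prove that the mixture is always weakly more DI than that component, and that it is strictly more DI if and only if there is no time interval on which all the components are proportional. The proof works directly from the definition of comparative DI and consists of applying $2\sqrt{xy}\le x+y$ at a maximum point.

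The statement in \cite{ARS} follows under an assumption that its original proof makes tacitly: consecutive components are either equally DI or strictly ranked. An example shows that the statement is false if this assumption is simply dropped.

\section{Introduction}

A group whose members discount the future differently may evaluate delayed rewards by a weighted average, or mixture, of their discount functions. So may an individual who is unsure which discount function applies to her \cite{Sozou,Weitzman}. Averaging affects the way impatience changes over time. Jackson and Yariv \cite{JY} showed that a mixture of different exponential discount functions is present-biased, although none of its components is. Prelec \cite{Prelec} defined what it means for one decision maker to exhibit more decreasing impatience (DI) than another, and showed that mixing two equally DI functions gives one that is weakly more DI.

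The main theorem of Anchugina, Ryan and Slinko \cite[Theorem 1]{ARS} extends both results.\footnote{All comments on \cite{ARS}, and all result numbers, refer to the arXiv version of April 2016. We have not been able to consult the same authors' later article \cite{ARS19}.} Writing $\wDI$, $\sDI$ and $\eDI$ for more, strictly more and equally DI, it asserts that if $D$ is a mixture of $n\ge2$ distinct discount functions, then
\begin{equation}\label{claim}
D_1\wDI D_2\wDI\dots\wDI D_n\qquad\text{implies}\qquad D\sDI D_n .
\end{equation}
Their proof first translates comparative DI into convexity of a transformed discount function, which requires a strict version of a theorem of Prelec. It then treats two equally DI components by computing a second derivative, and two strictly ranked components by a lemma on sums of log-convex functions. An induction on $n$ completes the argument.

This note has two aims. The first is a simpler proof. We divide the mixture by a power of $D_n$ and look at a point where the quotient is largest. One chain of inequalities then handles all the components at once, however they are ranked against one another. No result about convex functions is needed, and there are no derivatives and no induction.

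The second aim is to determine exactly when \eqref{claim} is true. With the definitions of \cite{ARS} it can fail (Example~\ref{counter}), because a function can be more DI than another without being either equally DI or strictly more DI. Theorem~\ref{main} gives a necessary and sufficient condition, and so establishes \eqref{claim} in every instance in which it holds. Corollary~\ref{cor} shows that these include all chains whose links are each $\sDI$ or $\eDI$, which is the case argued in \cite{ARS}. It also shows that \eqref{claim} needs no extra assumption if its conclusion is read as ``more DI and not equally DI''.

Two classical ideas lie behind the proof. Dividing by a power of $D_n$ adapts Montel's \cite{Montel} device of studying a log-convex function through its products with exponentials. Chambers, Echenique and Miller \cite[Section 5.1]{CEM} use that device to show, in discrete time, that weak DI is preserved by mixing. Equalizing the values at two endpoints and examining an interior maximum is a familiar way to prove Jensen's theorem that continuous midpoint-convex functions are convex (for that theorem, see \cite[Chapter III]{HLP}). Our contribution is to apply the two ideas together to the preference condition itself, where they also yield the exact condition for strictness.

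\section{Preliminaries}

We use the framework of \cite{ARS}, which is based on that of Fishburn and Rubinstein \cite{FR}. Dates lie in $[0,\infty)$. Outcomes lie in a non-trivial interval $X\subseteq[0,\infty)$ containing $0$, where \emph{non-trivial} means of positive length.

A \emph{discount function} is a continuous, strictly decreasing map $A\colon[0,\infty)\to(0,1]$ with $A(0)=1$ and $\lim_{t\to\infty}A(t)=0$. In particular, it is a bijection with a continuous inverse. An associated preference order $\succcurlyeq_A$ ranks dated outcomes $(x,t)$ by $A(t)u_A(x)$, where $u_A\colon X\to\mathbb R$ is continuous and strictly increasing, and $u_A(0)=0$. Thus the ratios $u_A(x)/u_A(y)$ with $0<x<y$ take every value in $(0,1)$.

A \emph{mixture} of discount functions $D_1,\dots,D_n$ is a function $D=\sum_i\lambda_iD_i$ with all $\lambda_i>0$ and $\sum_i\lambda_i=1$. It is again a discount function.

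\section{Comparative DI}

The following is Definition 3 of \cite{ARS}, adapted there from \cite{Prelec}. We have renamed its dates $t,\ s,\ t+\sigma,\ s+\sigma+\rho$ as $a,s,t,b$. Square brackets indicate the strict version of a statement.

\begin{definition}\label{def}
A discount function $A$ is \emph{[strictly] more DI} than a discount function $B$, written $A\wDI B$ [$A\sDI B$], if for all dates $a,s,t,b$ with $a<s$ and $a<t$, and all outcomes $0<x<y$ and $0<x'<y'$, the indifferences
\[
(x',a)\sim_B(y',s),\qquad (x',t)\sim_B(y',b),\qquad (x,a)\sim_A(y,s)
\]
imply $(x,t)\preccurlyeq_A[\prec_A]\,(y,b)$. We write $A\eDI B$ if $A\wDI B$ and $B\wDI A$.
\end{definition}

Call a quadruple of dates $(a,s,t,b)$ with $a<s$ and $a<t$ \emph{$B$-balanced} if
\[
B(s)B(t)=B(a)B(b).
\]
Given such $a,s,t$, there is exactly one balancing date $b=b_B$, and it exceeds both $s$ and $t$. The first lemma removes the outcomes from Definition~\ref{def}.

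\begin{lemma}\label{unpack}
We have $A\wDI B$ $[A\sDI B]$ if and only if
\begin{equation}\label{four}
A(s)A(t)\ \le[<]\ A(a)A(b)\quad\text{for every $B$-balanced }(a,s,t,b).
\end{equation}
The relation $\wDI$ is reflexive and transitive, and equally DI functions have the same balanced quadruples.
\end{lemma}

\begin{proof}
The three indifferences say that
\[
\frac{u_B(x')}{u_B(y')}=\frac{B(s)}{B(a)}=\frac{B(b)}{B(t)}
\qquad\text{and}\qquad
\frac{u_A(x)}{u_A(y)}=\frac{A(s)}{A(a)} .
\]
Such outcomes exist exactly when the quadruple is $B$-balanced. The required ranking then says that $A(s)/A(a)\le[<]\,A(b)/A(t)$, which is \eqref{four}. Since $A$ is strictly decreasing, \eqref{four} means that $b_A\ge[>]\,b_B$ for all $a,s,t$, and the other assertions follow.
\end{proof}

We shall use the case $s=t$ in the following form. Fix a date $m>0$. Every $v\ne m$ close enough to $m$ has a \emph{mirror date} $v^*$, defined by
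\[
B(v)B(v^*)=B(m)^2 .
\]
It lies on the other side of $m$, and $v^*\to m$ as $v\to m$. By \eqref{four}, if $A\wDI B$ $[A\sDI B]$, then
\begin{equation}\label{mirror}
A(m)^2\ \le[<]\ A(v)A(v^*).
\end{equation}
If $A/B$ is constant near $m$, the two sides of \eqref{mirror} are equal for $v$ near $m$. Hence
\begin{equation}\label{flat}
A\sDI B\quad\text{implies that $A/B$ is constant on no non-trivial interval.}
\end{equation}

\section{Mixtures of Discount Functions}

\subsection{The main theorem}

\begin{theorem}\label{main}
Let $D$ be a mixture of discount functions $D_1\wDI\dots\wDI D_n$. Then $D\wDI D_n$. Moreover, $D\sDI D_n$ if and only if
\begin{equation}\tag{N}\label{N}
\text{there is no non-trivial interval on which all the ratios $D_i/D_n$ are constant.}
\end{equation}
\end{theorem}

The proof rests on one observation.

\begin{lemma}\label{max}
In the setting of Theorem~\ref{main}, let $c\in\mathbb R$ and put $F_i=D_i/D_n^{\,c}$ and $F=D/D_n^{\,c}=\sum_i\lambda_iF_i$. If $F$ has a local maximum at $m>0$, then every $F_i$ is constant near $m$.
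\end{lemma}

\begin{proof}
Take mirror dates about $m$ with $B=D_n$. By transitivity $D_i\wDI D_n$ for every $i$, so \eqref{mirror} gives $F_i(m)^2\le F_i(v)F_i(v^*)$. For all $v\neq m$ close enough to $m$ we therefore have
\[
F(m)\ \le\ \sum_i\lambda_i\sqrt{F_i(v)F_i(v^*)}\ \le\ \sum_i\lambda_i\frac{F_i(v)+F_i(v^*)}{2}\ =\ \frac{F(v)+F(v^*)}{2}\ \le\ F(m).
\]
The weights are positive, so the first two inequalities are equalities term by term. The second gives $F_i(v)=F_i(v^*)$, and the first then gives $F_i(v)=F_i(m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $(a,s,t,b)$ be $D_n$-balanced. Since $D_n(a)\ne D_n(b)$, we can choose $c$ so that $F=D/D_n^{\,c}$ satisfies $F(a)=F(b)$.

Consider the points at which the continuous function $F$ attains its maximum over $[a,b]$. The earliest one is not in $(a,b)$, since by Lemma~\ref{max} the function $F$ would be constant around it. Hence $F\le F(a)=F(b)$ on $(a,b)$. Under \eqref{N} none of these points is in $(a,b)$, since all the ratios $D_i/D_n=F_i/F_n$ would be constant around it. In that case $F<F(a)=F(b)$ on $(a,b)$. Thus
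\[
F(s)F(t)\le F(a)F(b),
\]
with strict inequality under \eqref{N}. The powers of $D_n$ cancel because the quadruple is balanced, leaving \eqref{four} with $A=D$ and $B=D_n$. So $D\wDI D_n$, and $D\sDI D_n$ under \eqref{N}.

If \eqref{N} fails, then $D/D_n$ is constant on a non-trivial interval, and \eqref{flat} rules out $D\sDI D_n$.
\end{proof}

\subsection{Mixtures of distinct discount functions}

Distinctness alone does not imply \eqref{N}.

\begin{example}\label{counter}
Let $D_2(t)=4^{-t}$ and $D_1(t)=\max\{4^{-t},\,2^{-t-1}\}$. A quadruple is $D_2$-balanced when $s-a=b-t$. The slope of $\ln D_1$ is $-\ln4$ before date $1$ and $-\ln2$ afterwards. Its increment over $[a,s]$ is therefore at most its increment over the later interval $[t,b]$ of the same length, so $D_1\wDI D_2$.

The two functions are distinct, but they agree on $[0,1]$. Every mixture $D$ thus satisfies $D(\frac12)^2=D(0)D(1)$, and is not strictly more DI than $D_2$. Hence \eqref{claim} fails.
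\end{example}

In this example neither $D_1\sDI D_2$ nor $D_1\eDI D_2$ holds, as the quadruples $(0,\frac12,\frac12,1)$ and $(0,1,1,2)$ show. These are the only two possibilities considered in the proof of \cite[Lemma 16]{ARS}. The first implies \eqref{N} by \eqref{flat}. For the second we use mirror dates once more.\footnote{Lemma~\ref{rigid} also follows from Prelec's result that equally DI functions are powers of one another, which is quoted in \cite[Corollary 9]{ARS}. The direct argument avoids relying on it.}

\begin{lemma}\label{rigid}
If $A\eDI B$ and $A/B$ is constant on a non-trivial interval, then $A=B$.
\end{lemma}

\begin{proof}
Put $R=A/B$. Since $A$ and $B$ have the same balanced quadruples, $R(v)R(v^*)=R(m)^2$ for mirror dates about any $m>0$. Let $J$ be a maximal non-trivial interval on which $R$ is constant. It is closed, by continuity. If it had an endpoint $m\in(0,\infty)$, every $v\notin J$ close enough to $m$ would have $v^*\in J$, and so $R(v)=R(m)$, contrary to maximality. Hence $J=[0,\infty)$ and $R\equiv R(0)=1$.
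\end{proof}

We can now recover \eqref{claim} under both readings in which ``more DI'' amounts to ``strictly more or equally DI''. Part (i) interprets the hypothesis in this way, and part (ii) the conclusion.

\begin{corollary}[cf.\ \cite{ARS}, Theorem 1]\label{cor}
Let $n\ge2$, and let $D$ be a mixture of distinct discount functions $D_1\wDI\dots\wDI D_n$.
\begin{enumerate}[(i)]
\item If every link of the chain is $\sDI$ or $\eDI$, then $D\sDI D_n$. Indeed, it suffices that $D_j\sDI D_n$ or $D_j\eDI D_n$ for one $j<n$.
\item In all cases $D\wDI D_n$ and $D\not\eDI D_n$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By \eqref{flat} or Lemma~\ref{rigid}, the ratio $D_j/D_n$ is constant on no non-trivial interval. So \eqref{N} holds and Theorem~\ref{main} applies.

(ii) Theorem~\ref{main} gives $D\wDI D_n$. Suppose that $D\eDI D_n$. Then $D\sDI D_n$ fails, so \eqref{N} fails, and Lemma~\ref{rigid} yields $D=D_n$. Lemma~\ref{max} with $c=1$ now applies at every $m>0$. Each $D_i/D_n$ is thus constant on $(0,\infty)$, and equals $1$ by continuity at $0$. This contradicts distinctness.
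\end{proof}

All exponential discount functions have the same balanced quadruples, so they are equally DI. By part (i), a mixture of two or more distinct ones is strictly more DI than an exponential discount function. This is the continuous-time form of Jackson and Yariv's result given in \cite{ARS}.

\section{Discussion}

The proof in \cite{ARS} can also be shortened with standard tools. By \cite[Proposition 7]{ARS}, which extends \cite[Proposition 1]{Prelec}, a discount function $A$ is [strictly] more DI than $B$ exactly when $z\mapsto A(B^{-1}(e^z))$ is [strictly] log-convex. One may then invoke the classical fact that sums of log-convex functions are log-convex \cite{Artin}. This is the shortest alternative we know. Written out in full, it needs both directions of the characterization, the theorem on sums, and an analysis of when a sum is strictly log-convex. Lemma~\ref{max} and the proof of Theorem~\ref{main} replace all of these steps, using only the two-term inequality of the means and the fact that a continuous function attains its maximum on $[a,b]$.

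The chain hypothesis entered only through the relations $D_i\wDI D_n$. Theorem~\ref{main} therefore holds whenever one component is least DI, even if the others are mutually incomparable. Condition \eqref{N} does not involve the weights, so either every mixture of such components is strictly more DI than $D_n$ or none is.

Finally, suppose that the components are real-analytic on $(0,\infty)$, as exponential and generalized hyperbolic discount functions are. A ratio $D_i/D_n$ that is constant on a non-trivial interval is then identically $1$. For such functions distinctness does imply \eqref{N}, and \eqref{claim} holds exactly as stated in \cite{ARS}.

\end{document}
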